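# Sharp Exponents for the Trade-off Between Quantization Error and Nyström Error on Uniform Planar Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Nyström landmarks are often chosen by $k$-means, on the principle that a smaller quantization error gives a better kernel approximation. This paper shows that the principle reverses near the $k$-means optimum. We consider data uniform on a square, and Gaussian or Matérn kernels that become increasingly smooth relative to the landmark spacing. The number of landmarks is exponentially large in the smoothness parameter. For each exponentially small tolerance on the quantization error, we find the sharp exponents of the best and the worst Nyström error, in the Frobenius norm and every other finite Schatten norm. The best exponent strictly deteriorates as the tolerance tightens, until it reaches a value fixed by circle packing. For the Gaussian kernel and sufficiently many landmarks, globally optimal $k$-means centers have normalized error $\mathcal E_{\rm opt}^{\,\pi/\sqrt{12}+o(1)}$, where $\mathcal E_{\rm opt}$ is the least possible error. A periodic displacement of the hexagonal lattice attains the best trade-off. We also find the best exponent for small displacements of the body-centered cubic, $D_4$, $E_8$ and Leech lattices.

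## 1. Introduction

Kernel algorithms work with an $n\times n$ matrix that is often too large to store or factorize. The Nyström method replaces it by a matrix of rank $m$ built from $m$ landmark points (Williams & Seeger, 2001). The accuracy depends on where the landmarks lie.

One family of schemes draws landmarks from the data. It includes volume sampling (Guruswami & Sinop, 2012) and leverage score sampling (Musco & Musco, 2017), whose guarantees are stated through the spectrum of the kernel matrix. A recent survey is (Epperly et al., 2026).

A second family is geometric. In (Zhang et al., 2008), the Frobenius error is bounded in terms of the quantization error of the landmarks. The two errors are seen to be strongly correlated, and $k$-means centers are proposed as landmarks. Later variants include (Pourkamali-Anaraki & Becker, 2016; Oglic & Gärtner, 2017). Evenly spaced points also emerge from numerical landmark optimization (Schreiber, 2026), and the hexagonal lattice has long been recommended for kriging (Yfantis et al., 1987).

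Sampling theory gives a reason for caution. The band that a lattice can recover is limited by the packing radius of its dual (Petersen & Middleton, 1962). The same radius governs lattice interpolation of smooth random fields (Künsch et al., 2005). General point sets are limited only by their density (Landau, 1967), and on the line small perturbations of a lattice can remove aliasing (Olevskii & Ulanovskii, 2008). These works do not determine which pairs of quantization and Nyström errors can occur.

We answer this question near the $k$-means optimum, for uniform data on a square. Take one landmark per unit area and the kernel $\exp(-\pi|x-y|^2/t)$. Fix $\beta>0$, and let $t\to\infty$ with $m\ge e^{3\beta t}$. Among sets whose quantization error is within a factor $1+e^{-\beta t}$ of the minimum, the least normalized Nyström error is $e^{-\alpha t+o(t)}$. Here $\alpha\in[\pi/\sqrt{12},1]$ solves

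$$\operatorname{area}(D_\alpha\setminus V)=\operatorname{area}(V\setminus D_{\alpha+\beta}),$$

where $V$ is a regular hexagon of unit area and $D_a$ is the concentric disc of area $a$. As $\beta$ grows, $\alpha$ falls from $1$ to $\pi/\sqrt{12}$. Better quantization thus forces an exponentially larger Nyström error.

The two end values correspond to the classical results above. To our knowledge, the curve between them is new, as is its converse for arbitrary landmark sets in terms of quantization error.

Section 2 fixes the setting. Section 3 analyzes landmarks near a lattice in any dimension. Section 4 proves the main result, Theorem 2, and Section 5 concludes.

## 2. Nyström Method

The data are uniform on a cube $Q\subset\mathbb R^d$, $d\ge2$. The kernel is

$$k(x,y)=\int e^{2\pi i\xi\cdot(x-y)}e^{-t\psi(|\xi|)}\,d\xi .$$

Here $\psi$ is continuous and strictly increasing, $\psi(0)=0$, and $\psi(r)\ge c\log r$ for large $r$. The choice $\psi(r)=\pi r^2$ gives the Gaussian kernel. The choice $\psi(r)=\log(1+br^2)$ gives a Matérn kernel of smoothness $t-d/2$. For large $t$ we have $e^{-o(t)}\le k(x,x)\le1$, so normalizing the diagonal changes no exponent.

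For a finite landmark set $Z$, let $W=k(Z,Z)$. Let $R_Z$ be the operator on $L^2(Q)$ with kernel $k(x,y)-k(x,Z)W^{-1}k(Z,y)$. The Nyström and quantization errors are

$$\mathcal E_q(Z)=|Q|^{-1/q}\|R_Z\|_q,\qquad e(Z)=\int_Q\operatorname{dist}(x,Z)^2dx,$$

where $\|R_Z\|_q$ is the Schatten norm. These are large-sample limits of the usual matrix quantities. For $n$ independent data points with kernel matrix $K$ and $E_{ij}=k(x_i,z_j)$, we have $n^{-1}\|K-EW^{-1}E'\|_F\to|Q|^{-1/2}\mathcal E_2(Z)$. The quantity $\mathcal E_1$ is the mean kriging variance.

The complex reproducing kernel Hilbert space has norm $\|f\|_{\mathcal H}^2=\int|\hat f|^2e^{t\psi}$. Let $\mathcal H_Z$ be the subspace of functions vanishing on $Z$. The nonzero eigenvalues of $R_Z$ are those of the form $\int_Q|f|^2$ on $\mathcal H_Z$. The kernel of $R_Z$ has diagonal $\sup\{|f(x)|^2:f\in\mathcal H_Z,\ \|f\|_{\mathcal H}\le1\}$.

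Throughout, $t\to\infty$. Constants $c,C>0$ are independent of $t$, $Q$ and $Z$. A set is *separated* if its points are at least $c$ apart. We write $B_r$ for the centered ball of radius $r$, and $\|g\|_{(d)}$ for the Sobolev norm of order $d$. For separated $Z$, Sobolev embedding gives

$$\sum_{z\in Z}\sup_{B(z,1)}|g|^2\le C\|g\|_{(d)}^2, \tag{1}$$

both in $\mathbb R^d$ and on a large torus. If $g$ has spectrum in a fixed ball, each Sobolev norm of $g$ is at most $C\|g\|_2$.

We use the lengths $\ell=dt^4$ and $L=\lceil t^5\rceil$, and the window

$$w(y)=\prod_{i=1}^d\left(\frac{\sin(y_i/t^3)}{y_i/t^3}\right)^{\lceil t^2\rceil},\qquad w_x=w(\cdot-x).$$

It has spectrum in $B_{C/t}$ and satisfies $|w|\le w(0)=1$. For $|y|\ge\ell$ and large $t$,

$$|w(y)|\le|y|_\infty^{-t^2/4}\le e^{-t^2}|y|^{-d-1}. \tag{2}$$

## 3. Error Analysis Near a Lattice

We begin with a count of frequencies (Section 3.1). We turn it into error bounds on one patch and then on the whole domain (Sections 3.2–3.3). Finally we construct landmarks that attain these bounds (Sections 3.4–3.5).

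### 3.1. Observation

Let $\Gamma$ be a lattice of covolume one, and let $V$ be the Voronoi cell of its dual $\Gamma^*$. Denote the inradius and circumradius of $V$ by $r_{\rm pack}$ and $r_{\rm cov}$, and define $r_0$ by $|B_{r_0}|=1$. Then $r_{\rm pack}<r_0<r_{\rm cov}$. Put

$$X(r)=|B_r\setminus V|,\qquad Y(r)=|V\setminus B_r|.$$

Frequencies that agree modulo $\Gamma^*$ are indistinguishable on $\Gamma$, and each class has a shortest member in $V$. So $X(r)$ is the dimension, per unit volume, of the functions of band $B_r$ that vanish on $\Gamma$. Likewise, $Y(r')$ counts the classes that the band $B_{r'}$ leaves unused.

A displacement of size $\varepsilon$ can reveal a hidden function through an unused class, with amplitude $\varepsilon$. For $\varepsilon^2=e^{-\beta t}$, this suggests the following balance.

**Definition 1.** *For $\beta\ge0$, define $r^\beta$ by $\psi(r^\beta)=\psi(r)+\beta$. Let $r(\beta)$ be the root of $X(r)=Y(r^\beta)$ in $[r_{\rm pack},r_0]$, and set $\alpha(\beta)=\psi(r(\beta))$.*

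The root exists and is unique. Indeed, $X(r)-Y(r^\beta)$ is continuous and strictly increasing for $r\ge r_{\rm pack}$, nonpositive at $r_{\rm pack}$, and nonnegative at $r_0$.

The function $\alpha$ is continuous and $\alpha(0)=\psi(r_0)$. It decreases strictly until $\beta_*=\psi(r_{\rm cov})-\psi(r_{\rm pack})$, and equals $\psi(r_{\rm pack})$ afterwards. The usual dimension count shows that no method improves on $\alpha(0)$.

**Proposition 1.** *Let $|Q|=m\to\infty$. Every rank-$m$ approximation of the kernel operator on $L^2(Q)$ has Schatten error at least $m^{1/q}e^{-t\psi(r_0)-o(t)}$.*

*Proof.* Fix $r>r_0$, and translate so that $Q=[0,s]^d$. The $s$-periodic trigonometric polynomials $P$ with spectrum in $B_r$ have dimension at least $(1+c)m$. Fix a band-limited Schwartz function $h$ with $|h|\ge1$ on $[0,1]^d$. Then $f=P\,h(\cdot/s)$ has spectrum in $B_{r+o(1)}$ and satisfies $\|f\|_2\le C\|f\|_{L^2(Q)}$.

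The kernel operator therefore has $(1+c)m$ eigenvalues of size at least $e^{-t\psi(r)-o(t)}$. Apply the Eckart–Young–Mirsky theorem and let $r\downarrow r_0$. $\square$

### 3.2. Hidden Functions on a Single Patch

Fix a basis $b_1,\dots,b_d$ of $\Gamma$. A *patch* is a rigid copy of $\{\sum s_ib_i:-\frac12\le s_i<L-\frac12\}$, together with its $L^d$ lattice points. It is *$\varepsilon$-regular* if the landmarks inside it lie within $\varepsilon$ of distinct lattice points of the patch.

**Proposition 2.** *Fix $r,r'$ with $X(r)>Y(r')$. For large $t$ and small $\varepsilon\ge0$, every $\varepsilon$-regular patch contains a ball $B(x,\ell)$ with the following property. Some trigonometric polynomial $P=P'+P''$ vanishes at all landmarks in the ball and satisfies*

$$\operatorname{spec}P'\subset B_r,\quad\operatorname{spec}P''\subset B_{r'},\quad P'(x)=1,\quad|P'|\le C,\quad|P''|\le C\varepsilon. \tag{3}$$

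*Proof.* Regard the patch as the torus $\mathbb R^d/L\Gamma$, and use root-mean-square norms for functions and for samples. Move each lattice point to its landmark, if it has one. By (1), sampling at the moved points differs from sampling at the lattice points by at most $C\varepsilon$ in operator norm, on any fixed band.

The polynomials $P'$ with spectrum in $B_r$ that vanish on $\Gamma$ form a space of dimension $(X(r)+o(1))L^d$.

Choose a shortest frequency in each class of $L^{-1}\Gamma^*/\Gamma^*$. On the span of these frequencies, lattice sampling is unitary, so moved sampling is invertible. Hence each $P'$ has a unique $P''$ in this span such that $P'+P''$ vanishes at the moved points. It depends linearly on $P'$, and $\|P''\|\le C\varepsilon\|P'\|$.

Requiring $\operatorname{spec}P''\subset B_{r'}$ imposes $(Y(r')+o(1))L^d$ linear conditions. A space of polynomials $P'$ of dimension at least $cL^d$ remains.

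The diagonal of its reproducing kernel has mean at least $cL^d$. It is everywhere at most $CL^d$, the number of available frequencies. Only a fraction $o(1)$ of the patch lies within $\ell$ of the boundary. So the diagonal is at least $cL^d/2$ at some $x$ outside this strip.

Let $P'$ be the reproducing kernel at $x$, scaled so that $P'(x)=1$. Then $\|P'\|\le CL^{-d/2}$. Cauchy–Schwarz on the coefficients gives both uniform bounds in (3). $\square$

### 3.3. Approximation Error on the Whole Domain

**Proposition 3.** *Fix $r,r'\ge0$, and let $\varepsilon=o(1)$ satisfy $\varepsilon^2e^{t\psi(r')}\le e^{t\psi(r)+o(t)}$. Suppose $Q$ contains $M$ disjoint balls $B(x_j,\ell)$. Suppose each has a polynomial $P_j$ that satisfies (3) and vanishes at the landmarks in the ball. If deleting at most $M/2$ landmarks leaves a separated set $Z^\circ$, then*

$$\mathcal E_q(Z)\ge(M/|Q|)^{1/q}\,e^{-t\psi(r)-o(t)}\qquad(1\le q\le\infty).$$

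*Proof.* For $a\in\mathbb C^M$, put $f'=\sum a_jP_j'w_{x_j}$ and $f''=\sum a_jP_j''w_{x_j}$. Their spectra lie in $B_{r+o(1)}$ and $B_{r'+o(1)}$. By (2), $\sum_j|w_{x_j}|\le2$ and $\int|w|\le C\ell^d$. Hence

$$\|f'\|_2^2\le C\ell^d|a|^2,\qquad\|f''\|_2^2\le C\varepsilon^2\ell^d|a|^2.$$

At a landmark, each $P_jw_{x_j}$ is either zero or controlled by (2). Schur's test gives $\|f'+f''\|_{\ell^2(Z^\circ)}\le Ce^{-t^2}|a|$.

To remove these values, choose a band-limited Schwartz function $h$ with $h(0)=1$. Compress it by a constant factor so that $\sum_{z'\ne z}|h(z-z')|\le\frac12$ on $Z^\circ$. Its translates then interpolate $f'+f''$ on $Z^\circ$. The interpolant $g$ is linear in $a$, has spectrum in a fixed ball, and satisfies $\|g\|_2\le Ce^{-t^2}|a|$.

Thus $f=f'+f''-g$ vanishes on $Z^\circ$, and

$$\|f\|_{\mathcal H}^2\le e^{t\psi(r)+o(t)}|a|^2.$$

By Bernstein's inequality, $|P_jw_{x_j}|\ge\frac12$ on a ball of constant radius about $x_j$. On the union of these small balls, all remaining terms of $f$ have $L^2$ norm at most $Ce^{-t^2}|a|$. Therefore $\|f\|_{L^2(Q)}\ge c|a|$.

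Vanishing at the deleted landmarks costs at most $M/2$ dimensions. By the min–max principle, $R_Z$ has at least $M/2$ eigenvalues of size at least $e^{-t\psi(r)-o(t)}$. $\square$

The upper bound rests on a sampling inequality with two bands.

**Definition 2.** *A separated set $Z'\subset\mathbb R^d$ is $(r,r',\varepsilon)$-stable if*

$$\|g_1\|_2\le C\left(\|g_2\|_2+\varepsilon^{-1}\|g_3\|_{(d)}+\varepsilon^{-1}\|g_1+g_2+g_3\|_{\ell^2(Z')}\right) \tag{4}$$

*for all $g_1,g_2\in L^2$ with spectra in $B_r$ and $B_{r'}$, and all $g_3$ of finite Sobolev norm.*

**Proposition 4.** *Fix $0<r\le r'$, and let $\varepsilon\in(0,1]$ satisfy $\varepsilon^{-2}e^{-t\psi(r')}\le e^{-t\psi(r)+o(t)}$. Let $G\subset Q$ be measurable. Suppose each $x\in G$ has an $(r-o(1),r'-o(1),\varepsilon)$-stable set $Z_x$ with $Z_x\cap B(x,\ell)\subset Z$, uniformly in $x$. Then*

$$\mathcal E_q(Z)\le e^{-t\psi(r)+o(t)}+\left(|Q\setminus G|/|Q|\right)^{1/q}.$$

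*If $G=Q$, the last term is absent and $q=\infty$ is allowed.*

*Proof.* Split $f\in\mathcal H_Z$ into $f_1+f_2+f_3$ by sharp frequency cutoffs at radii $r-o(1)$ and $r'-o(1)$. Choose these radii so that (4) applies to $g_i=f_iw_x$. Since $f(x)=\sum g_i(x)$, we obtain for $x\in G$

$$|f(x)|^2\le C\left(\|f_2w_x\|_2^2+\varepsilon^{-2}\|f_3w_x\|_{(d)}^2+\varepsilon^{-2}\|fw_x\|^2_{\ell^2(Z_x)}\right).$$

Only points outside $B(x,\ell)$ contribute to the last norm. By (2), its square is at most

$$Ce^{-2t^2}\sum_{j\in\mathbb Z^d}(1+|j-x|)^{-2d-2}\sup_{j+[0,1]^d}|f|^2.$$

The derivatives of $w$ up to order $d$ have $L^2$ and $L^\infty$ norms at most $t^C$. So both $\sup_G|f|^2$ and $\int_G|f|^2$ are at most

$$t^C\left(\|f_2\|_2^2+\varepsilon^{-2}\|f_3\|_{(d)}^2+\varepsilon^{-2}e^{-2t^2}\|f\|_{(d)}^2\right)\le\lambda\|f\|_{\mathcal H}^2,$$

where $\lambda=e^{-t\psi(r)+o(t)}$. The last step uses $(1+|\xi|)^{2d}\le Ce^{C\psi(|\xi|)}$.

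On $\mathcal H_Z$, the form $\int_G|f|^2$ thus has norm at most $\lambda$ and trace at most $\lambda|Q|$. The form $\int_{Q\setminus G}|f|^2$ has norm at most $1$ and trace at most $|Q\setminus G|$. Apply $\|A\|_q\le\|A\|_\infty^{1-1/q}\|A\|_1^{1/q}$ to each form and add. $\square$

### 3.4. Sampling Procedure

We displace the lattice by a generic periodic vector field. The decomposition over cosets below is familiar from sampling with periodic modulation (Mishali & Eldar, 2010). The determinant argument adapts an idea from (Arsovski, 2011).

**Proposition 5.**

*(a) Let $r<r_{\rm pack}$. Moving the points of a rigid copy of $\Gamma$ by at most a sufficiently small constant gives an $(r,r,1)$-stable set.*

*(b) Let $r\le r'$, $r<\sqrt2\,r_{\rm pack}$ and $X(r)<Y(r')$. There is a periodic $u:\Gamma\to\mathbb R^d$ with $|u|\le1$ such that $\{z+\varepsilon u(z)\}$ is $(r,r',\varepsilon)$-stable for all small $\varepsilon>0$. The constant in (4) does not depend on $\varepsilon$.*

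*Proof.* In (a) there is no aliasing, so $\|g_1\|_{\ell^2(\Gamma)}=\|g_1\|_2$. The claim follows from (1), applied to $\nabla g_1$, $g_2$ and $g_3$.

For (b), let $F\subset\mathbb R^d/\Gamma^*$ consist of the classes that miss $B_{r'}$. Let $\Pi$ be the Fourier projection of $\ell^2(\Gamma)$ onto $F$. We first find $u$ such that

$$\|g\|_2\le C\left(\|g\|_{\ell^2(\Gamma)}+\|\Pi(u\cdot\nabla g)\|_{\ell^2(\Gamma)}\right)\quad\text{when }\operatorname{spec}g\subset B_r. \tag{5}$$

*Counting.* For a class $\eta$, let $A(\eta)$ be its set of points in $B_r$. These points are more than $\sqrt2\,r$ apart, so their pairwise inner products are negative. They are therefore affinely independent. Otherwise some vector would be a positive combination of each of two disjoint nonempty subsets, and would have negative squared length.

Put $n_\eta=(|A(\eta)|-1)_+$ and $\mathbb G=N^{-1}\Gamma^*/\Gamma^*$. As $N\to\infty$, uniformly in $\theta$,

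$$N^{-d}\sum_{\eta\in\theta+\mathbb G}n_\eta\to X(r),\qquad N^{-d}\,|(\theta+\mathbb G)\cap F|\to Y(r').$$

Fix $N$ so that the first quantity is always smaller than the second. Write $u(z)=\sum_{h\in\mathbb G}\hat u(h)e^{2\pi ih\cdot z}$.

*Reduction to finitely many matrices.* For $\theta\in V$, $\eta\in\theta+\mathbb G$ and $\zeta\in(\theta+\mathbb G)\cap F$, define

$$a(\eta)=\sum_{\xi\in A(\eta)}\hat g(\xi),\qquad b(\eta)=\sum_{\xi\in A(\eta)}(\xi-\theta)\hat g(\xi),\qquad y(\zeta)=\sum_\eta\hat u(\zeta-\eta)\cdot b(\eta).$$

By Poisson summation, $a$ is the transform of $g|_\Gamma$. The transform of $\Pi(u\cdot\nabla g)$ is $2\pi iy$ plus a uniformly bounded linear function of $a$.

Index the matrix of $\hat g\mapsto(a,y)$ by $\xi-\theta$, $\eta-\theta$ and $\zeta-\theta$. It takes only finitely many values as $\theta$ ranges over $V$. If each is injective, integrating over $\theta$ gives (5).

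*Injectivity.* Fix one of these matrices, and suppose $a=0$. By affine independence, $b(\eta)$ determines $\hat g$ on $A(\eta)$. It lies in the span $U_\eta$ of the differences of $A(\eta)$, which has dimension $n_\eta$. So we need $b\mapsto y$ to be injective on $\bigoplus U_\eta$.

Choose generic orthogonal coordinates, so that each $U_\eta$ projects isomorphically onto the first $n_\eta$ coordinates. Let $v_{\eta,j}\in U_\eta$ project to the $j$th unit vector. The map has entries $\hat u(\zeta-\eta)\cdot v_{\eta,j}$.

Substitute $\hat u_i(h)=s^iT_{i,h}$, with indeterminates $T_{i,h}$. Divide column $(\eta,j)$ by $s^j$ and let $s\to0$. The limit matrix has entries $T_{j,\zeta-\eta}$. It has more rows than columns, and no indeterminate repeats within a row or a column.

Every square matrix with this last property has nonzero determinant. Indeed, if one indeterminate occurs $p\ge1$ times, the coefficient of its $p$th power is the complementary minor, up to sign. That minor is nonzero by induction.

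So each of our finitely many matrices is injective off the zero set of a nonzero polynomial in $\hat u$. The product of these polynomials is a nonzero polynomial in the values $u(z)$, and hence is nonzero at some real $u$. Scaling this $u$ gives $|u|\le1$ and proves (5).

*Stability.* Let $s_z=(g_1+g_2+g_3)(z+\varepsilon u(z))$. Taylor's formula and (1) give, in $\ell^2(\Gamma)$,

$$s=g_1+g_2+\varepsilon\,u\cdot\nabla g_1+O\left(\varepsilon^2\|g_1\|_2+\varepsilon\|g_2\|_2+\|g_3\|_{(d)}\right).$$

The projection $\Pi$ annihilates $(g_1+g_2)|_\Gamma$. Hence, for $g=g_1$, both terms on the right of (5) are at most

$$C\left(\varepsilon\|g_1\|_2+\|g_2\|_2+\varepsilon^{-1}\|g_3\|_{(d)}+\varepsilon^{-1}\|s\|\right).$$

For small $\varepsilon$ the first term can be absorbed into the left side of (5), which gives (4). $\square$

### 3.5. The Best Displacement of a Lattice

**Theorem 1.** *Let $Q$ have side at least $t^6$, and let $1\le q\le\infty$. Let $\Gamma_Q$ be the set of points of $\Gamma$ within $2\ell$ of $Q$.*

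*(a) We have $\mathcal E_q(\Gamma_Q)=e^{-t\psi(r_{\rm pack})+o(t)}$.*

*(b) Assume $r_0<\sqrt2\,r_{\rm pack}$, and fix $\beta>0$. Over all sets obtained by moving each point of $\Gamma_Q$ by at most $e^{-\beta t/2}$, the infimum of $\mathcal E_q$ is $e^{-t\alpha(\beta)+o(t)}$.*

*Proof.* The cube contains $M\ge c|Q|/L^d$ disjoint patches, and $L^d=e^{o(t)}$.

For (a), apply Propositions 2 and 3 with $\varepsilon=0$, $r'=r_{\rm cov}$ and any $r>r_{\rm pack}$. For the upper bound, apply Propositions 5(a) and 4 with any $r<r_{\rm pack}$.

For (b), put $\varepsilon=e^{-\beta t/2}$ and $r'=r^\beta$. If $r>r(\beta)$, then $X(r)>Y(r')$, and Propositions 2 and 3 give the lower bound. If $r_{\rm pack}<r<r(\beta)$, then $X(r)<Y(r')$ and $r<r_0$, and Propositions 5(b) and 4 give the upper bound. Let $r\to r(\beta)$. When $r(\beta)=r_{\rm pack}$, the upper bound is (a). $\square$

The assumption in (b) says that $\Gamma^*$ has packing density greater than $2^{-d/2}$. It holds for every lattice in Table 1.

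*Table 1.* The exponent of the unmoved lattice as a fraction of the best exponent, for the Gaussian kernel.

| lattice | hexagonal | body-centered cubic | $D_4$ | $E_8$ | Leech |
|---|---|---|---|---|---|
| $d$ | 2 | 3 | 4 | 8 | 24 |
| $(r_{\rm pack}/r_0)^2$ | 0.91 | 0.82 | 0.79 | 0.71 | 0.59 |

## 4. Quantization Error Versus Nyström Error

From now on $d=2$, the square $Q$ has area $m$, and $\Gamma$ is hexagonal, with a basis of two shortest vectors. Let $e_0=5/(18\sqrt3)$, the second moment of a regular hexagon of unit area.

### 4.1. Structure of Near-Optimal Quantizers

The bound $e(Z)\ge e_0m$ is the hexagon theorem (Fejes Tóth, 1953; Newman, 1982). Stability results for this and related problems appear in (Gruber, 2001; Bourne et al., 2014; Bourne & Cristoferi, 2021). To find the exponent, we need displacements controlled by the square root of the excess error. We obtain this by keeping the remainders in the classical triangle argument.

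**Proposition 6.** *Let $Z\subset\mathbb R^2$, $|Z|\le m$ and $e(Z)=(e_0+\sigma)m$. Then $\sigma\ge0$, and the following hold for $0<\eta\le c/L^2$.*

*(i) Deleting at most $C\sigma m/\eta^2$ landmarks leaves a set with mutual distances at least $1$.*

*(ii) For each $x\in Q$ outside a set of area $C(L^2\sigma m/\eta^2+L\sqrt m)$, we have $B(x,10L)\subset Q$, and there is a rigid copy $\Gamma_x$ of $\Gamma$ as follows. Each point of $\Gamma_x\cap B(x,3L)$ has exactly one landmark within $C\eta L^2$, and these include all landmarks in $B(x,2L)$.*

*Proof.* Project outside landmarks onto $Q$, which does not increase $e$. Form the Voronoi cells in $Q$. If several landmarks coincide, give all but one an empty cell. Cut the cell of $z$ into $n_z$ nondegenerate triangles with apex $z$, one for each edge that does not contain $z$. Euler's formula gives $\sum n_z\le6|Z|$ (Bourne & Cristoferi, 2021, Lemma 2.6).

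Put $\varphi(v)=\sin v/(2+\cos v)$. Take a triangle of area $A$, with apex angle $v$ and adjacent sides $a,b$. Its second moment about the apex is

$$\frac A6(a^2+b^2+ab\cos v)=\frac{A(a-b)^2}6+\frac{(A-3e_0\varphi(v))^2}{3\varphi(v)}+2e_0A-3e_0^2\varphi(v). \tag{6}$$

We have $\varphi(\pi/3)=\sqrt3/5=1/(18e_0)$ and $\varphi'(\pi/3)=8/25$. Also

$$\varphi''(v)=\frac{2\sin v\,(\cos v-1)}{(2+\cos v)^3}<0\qquad(0<v<\pi).$$

So on $[0,\pi]$, $\varphi$ lies below its tangent at $\pi/3$ by at least $c(v-\pi/3)^2$. The value $\kappa$ of this tangent at $0$ is positive. Summing over one cell gives

$$\sum\varphi(v)\le\frac1{3e_0}+\kappa(n_z-6)-\frac8{25}\Big(2\pi-\sum v\Big)-c\sum(v-\pi/3)^2.$$

Define the defect of $z$ by

$$D_z=\Big(2\pi-\sum v\Big)+\sum\left[A(a-b)^2+\frac{(A-3e_0\varphi(v))^2}{\varphi(v)}+(v-\pi/3)^2\right].$$

Summing (6) over all triangles yields $e(Z)\ge2e_0m-e_0|Z|+c\sum D_z$. Hence $\sigma\ge0$ and $\sum D_z\le C\sigma m$.

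Call $z$ *good* if $D_z\le\eta^2$. A good landmark is interior to $Q$, because otherwise $\sum v\le\pi$. Its angles are $\pi/3+O(\eta)$, so there are six of them. Its triangles have $A=\frac16+O(\eta)$ and $a-b=O(\eta)$. Its cell is therefore within $C\eta$, vertex by vertex, of a regular unit-area hexagon centered at $z$. In particular the cell contains $B(z,\frac12)$, which proves (i).

Since $\sum\varphi(v)\le2\pi/3$ in each cell, Cauchy–Schwarz bounds the area of any cell by $C(1+D_z)$. The bad cells thus have total area at most $C\sigma m/\eta^2$. Discard them, along with all points within $10L$ of a bad landmark or of $\partial Q$.

A remaining point $x$ lies in a good cell. Let $\Gamma_x$ be the lattice that tiles the plane with the corresponding regular hexagon. The six neighbors of a good landmark near $x$ are its reflections in the edges of its cell. Adjacent good cells share an edge direction, so their orientations agree up to $C\eta$.

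By induction, a lattice point $j\le5L$ steps from the start has a landmark within $C\eta j^2$, whose cell has orientation error at most $C\eta j$. This covers $\Gamma_x\cap B(x,3L)$.

Finally, any landmark in $B(x,2L)$ is within $0.63$ of a lattice point. It is therefore at distance less than $1$ from that point's landmark. Both landmarks are good, so they coincide. The same separation gives uniqueness. $\square$

### 4.2. The Trade-off

**Theorem 2.** *Fix $\beta>0$, and let $m\ge e^{3\beta t}$. Let $\mathcal Z_\beta$ consist of all $Z\subset\mathbb R^2$ with $|Z|\le m$ and*

$$e(Z)\le(1+e^{-\beta t})\min_{|Z'|\le m}e(Z').$$

*Then, as $t\to\infty$,*

$$\inf_{Z\in\mathcal Z_\beta}\mathcal E_q(Z)=e^{-t\alpha(\beta)+o(t)}\qquad(1\le q\le\infty), \tag{7}$$

$$\sup_{Z\in\mathcal Z_\beta}\mathcal E_q(Z)=e^{-t\min\{\psi(r_{\rm pack}),\,\beta/q\}+o(t)}\qquad(1\le q<\infty). \tag{8}$$

*Proof.* Put $\delta=e^{-\beta t}$, so that $L/\sqrt m=o(\delta)$. Let $Z_{\rm hex}$ consist of the lattice points whose hexagons lie in $Q$. Then $|Z_{\rm hex}|\le m$ and $e(Z_{\rm hex})\le e_0m+C\sqrt m$.

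By Proposition 6, $\mathcal Z_\beta$ contains every set with $|Z|\le m$ and $e(Z)\le(1+\delta)e_0m$. Conversely, each member of $\mathcal Z_\beta$ has $\sigma\le\delta$.

*Lower bound in (7).* Apply Proposition 6 with $\eta^2=\delta L^3$. At most $Cm/L^3$ landmarks are deleted, and the exceptional area is $o(m)$. So there are $M\ge cm/L^2$ nonexceptional points at mutual distances greater than $4L$.

Each of their balls $B(x,2L)$ contains an $\varepsilon$-regular patch, with $\varepsilon=C\eta L^2=e^{-\beta t/2+o(t)}$. Fewer than $M/2$ landmarks were deleted. Apply Propositions 2 and 3 with $r>r(\beta)$ and $r'=r^\beta$, and let $r\downarrow r(\beta)$.

*Upper bound in (7).* Suppose first that $\beta<\beta_*$. Choose $r\in(r_{\rm pack},r(\beta))$, and take $u$ from Proposition 5(b) with $r'=r^\beta$. Put $\varepsilon^2=e_0\delta/2$ and $\rho=1+10\ell/\sqrt m$, and let

$$Z=\{\rho(z+\varepsilon u(z)):z\in\Gamma,\ \operatorname{dist}(\rho z,Q)\le2\ell\}.$$

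The dilated hexagons centered at these points $\rho z$ cover $Q$, and they fit in a square of side $\rho\sqrt m$. Hence $|Z|\le m$. Using them as quantization cells gives

$$e(Z)\le m\rho^4(e_0+\varepsilon^2)\le(1+\delta)e_0m.$$

Dilation changes the radii in (4) by $o(1)$. Proposition 4 with $G=Q$ now gives $\mathcal E_q(Z)\le e^{-t\psi(r)+o(t)}$. Let $r\uparrow r(\beta)$. If $\beta\ge\beta_*$, take $u=0$ and use Proposition 5(a) with $r\uparrow r_{\rm pack}$.

*Upper bound in (8).* Apply Proposition 6 with $\eta=L^{-3}$, and let $G$ be the nonexceptional set. Then $|Q\setminus G|\le C\delta L^8m$.

For $x\in G$, form $Z_x$ from $\Gamma_x$ by replacing the points in $B(x,3L)$ with their landmarks. These points move by $O(1/L)$. Apply Propositions 5(a) and 4 with $r<r_{\rm pack}$, and let $r\uparrow r_{\rm pack}$.

*Lower bound in (8).* The set $Z_{\rm hex}$ belongs to $\mathcal Z_\beta$. As in Theorem 1(a), its error is at least $e^{-t\psi(r_{\rm pack})-o(t)}$.

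Next, delete its points from $M=\lfloor\delta m/\ell^5\rfloor$ balls of radius $\ell$. Keep the centers at least $4\ell$ from each other and from $\partial Q$. This raises $e$ by $O(M\ell^4)=o(\delta m)$, so the set stays in $\mathcal Z_\beta$. Proposition 3, with $P_j=1$ and $r=r'=\varepsilon=0$, gives an error of at least $\delta^{1/q}e^{-o(t)}$. $\square$

**Corollary 1.** *Let $(\log m)/t\to\infty$ and $1\le q<\infty$. Let $Z_{\rm km}$ be any global minimizer of $e$ among sets of at most $m$ points. Then*

$$\mathcal E_q(Z_{\rm km})=e^{-t\psi(r_{\rm pack})+o(t)},\qquad\mathcal E_{\rm opt}:=\inf_{|Z|\le m}\mathcal E_q(Z)=e^{-t\psi(r_0)+o(t)}.$$

*The best rank-$m$ approximation, normalized in the same way, also has exponent $\psi(r_0)$.*

*Proof.* The set $Z_{\rm km}$ lies in every $\mathcal Z_\beta$. Use (7) and (8) with $\beta\ge\max\{\beta_*,q\psi(r_{\rm pack})\}$. For the other two claims, combine Proposition 1 with (7) and let $\beta\downarrow0$. $\square$

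### 4.3. The Exponent Under Different Kernels

For the Gaussian kernel, $\psi(r)$ is the area of $B_r$. So $\psi(r_0)=1$, $\psi(r_{\rm pack})=\pi/\sqrt{12}$ and $\psi(r_{\rm cov})=2\pi/\sqrt{27}$. Definition 1 becomes the area equation of Section 1, whose solution is shown in Table 2. Corollary 1 reads

$$\mathcal E_q(Z_{\rm km})=\mathcal E_{\rm opt}^{\,\pi/\sqrt{12}+o(1)}.$$

*Table 2.* The best Nyström exponent for the Gaussian kernel at quantization tolerance $e^{-\beta t}$.

| $\beta$ | $\to0$ | 0.1 | 0.2 | $\ge\beta_*\approx0.302$ |
|---|---|---|---|---|
| $\alpha(\beta)$ | 1 | 0.962 | 0.930 | 0.907 |

For the Matérn family, under the assumptions of Corollary 1, the $k$-means error exceeds the optimum by the factor

$$\left(\frac{1+b/\pi}{1+b/\sqrt{12}}\right)^{t+o(t)},$$

which is exponential in the smoothness. Taking $q=1$ in the proof of Theorem 2 also shows that, for both kernel families in this regime, $Z_{\rm hex}$ does not minimize the mean kriging variance.

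## 5. Conclusion

For uniform planar data and very smooth kernels, we have found both extremes of the Nyström error near the $k$-means optimum. Good quantization helps by excluding holes, which accounts for the term $\beta/q$ in (8). It also forces the landmarks toward a lattice, and the resulting aliasing accounts for the loss in (7). A periodic displacement recovers as much of the exponent as the tolerance allows.

The results are asymptotic, and we have not estimated the value of $t$ at which the reversal begins. They concern sets close to the global optimum, so they do not conflict with the gains reported in (Zhang et al., 2008) after at most ten $k$-means iterations. In higher dimensions, Theorem 1 concerns displaced lattices only. Turning it into a statement about $k$-means would require an analogue of Proposition 6.
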